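# Frank-Wolfe with Coordinate Subsampling: A Threshold Between Free and Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the randomized Frank-Wolfe algorithm when atoms have at most $k$ nonzero entries and the oracle searches only those supported in a random fraction $q$ of the coordinates. The known analysis predicts a slowdown of $q^{-k}$. We show that the true slowdown has a threshold, and we locate it for every atomic set. If the solution is the mean of an $r$-spread distribution of atoms and $q\ge 96\,r\log_2(2k)$, the slowdown is at most 2. A converse holds without the logarithm, which cannot be removed in general. For atomic sets closed under zeroing coordinates there is a dichotomy: the algorithm reaches an explicit objective value at the full Frank-Wolfe rate, and any method that combines sampled atoms needs exponentially many samples to go noticeably lower. For diffuse solutions, $O(k\log k)$ gradient coordinates per iteration suffice on a rank-$k$ matroid polytope, and $O(n\log n)$ out of $n^2$ on the Birkhoff polytope.

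## 1 Introduction

Let $\mathcal A\subset\mathbb R^d$ be a compact set of *atoms* and let $f$ be smooth and convex. The Frank-Wolfe (FW) algorithm solves

$$\underset{x\in\mathcal M}{\text{minimize}}\ f(x),\qquad \mathcal M=\operatorname{conv}(\mathcal A),\tag{OPT}$$

with error $O(1/T)$ after $T$ calls to a linear minimization oracle (LMO) over $\mathcal A$ (Jaggi, 2013).

Kerdreux, Pedregosa and d'Aspremont (2018) restrict the LMO to a random subset that contains each atom with probability $\eta$. Their Randomized Frank-Wolfe algorithm (RFW) has expected error $O(1/(\eta T))$. Its main attraction is that sparse atoms involve few gradient coordinates: one samples atoms, or groups of atoms, and computes only the coordinates they touch.

This guarantee breaks down when the atoms overlap heavily, as spanning trees, permutations and $k$-subsets do. A family of $k$-subsets that touches only $qd$ coordinates contains at most a fraction $q^k$ of all $k$-subsets. The natural procedure is then to sample the *coordinates* and minimize over every atom they support, for instance by computing a minimum spanning tree of a random subgraph. This is still an instance of RFW, but with $\eta=q^k$.

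Is this exponential slowdown real? How small can $q$ be before RFW loses the rate of FW? We answer both questions for arbitrary sparse atomic sets.

**Outline and main contribution.** The answer depends on how *spread* the solution is, in the sense used for thresholds of random graphs.

- §2 replaces $1/\eta$ by a quantity $\Lambda(y)$, the *price* of a point $y$. We prove upper and lower bounds showing that the price governs RFW on each individual problem.
- §3 contains the main results. We determine the price under coordinate sampling up to a factor $O(\log k)$ in $q$, and prove the dichotomy.
- §4 applies these results to the latent group lasso, matroid polytopes and the Birkhoff polytope.

The gains require diffuse solutions. An extreme point with $k$ nonzero entries has price exactly $q^{-k}$. Our lower bounds concern methods that form convex combinations of sampled atoms, not methods that also call the full LMO.

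### 1.1 Related work

The closest work is Kerdreux et al. (2018), whose algorithm we use unchanged. Other FW variants that use part of the gradient also pay at least the inverse sampling ratio in their iteration bounds. These include block-coordinate FW on product domains (Lacoste-Julien et al., 2013), FW with a stored gradient estimate and a full LMO (Veprikov et al., 2024), and random-subspace FW (Poirion et al., 2026), which needs a smooth, strongly convex domain. For unconstrained boosting, Lu and Mazumder (2020) obtain finer bounds for sampling single atoms or disjoint groups, using ordered $\ell_1$ norms. We know of no earlier analysis of RFW that avoids the factor $q^{-k}$ for general overlapping atoms.

The price is a second moment of importance weights, as in the theory of random features (Bach, 2017). Convergence to the best point of price one is familiar in opportunistic scheduling (Neely, 2019). Our lower bound for RFW uses an observation of Canon and Cullum (1968): the weight of the starting point can only decay multiplicatively.

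Spread measures come from Talagrand (2010). Frankston et al. (2021) and Park and Pham (2024) proved that they control when a random set contains *some* member of a family, and we use the quantitative form due to Bell (2023). For optimization we must also control the *law* of that member, which is the purpose of Lemma 2. Lemma 3 is a form of the thinning theorem of Fang and Wang (2026), based on an argument of Li (2026). We include its proof to fix the constant. Sampling for a single linear objective over a matroid goes back to Karger (1998). The random blocks in Appendix C follow an idea of Kelly et al. (2024), to which we add exact control of the marginals.

**Notation.** We write $x^*$ for a solution of (OPT) and $h(x)=f(x)-f(x^*)$. We fix an upper bound $C>0$ on the curvature constant, so that for $x,s\in\mathcal M$ and $\gamma\in[0,1]$,

$$f(x+\gamma(s-x))\le f(x)+\gamma\langle\nabla f(x),s-x\rangle+\gamma^2C/2.\tag{1}$$

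We set $\bar C=C+h(x_0)$. For $I\subseteq[d]$, the vector $a_{[I]}$ agrees with $a$ on $I$ and vanishes elsewhere.

## 2 The price of subsampling

A *sampling scheme* is a random compact set $\mathcal S\subseteq\mathcal A$, possibly empty, that takes finitely many values. Ties below are broken by a fixed rule.

> **Algorithm 1: RFW** (Kerdreux et al., 2018). Given $x_0\in\mathcal M$, repeat for $t=0,1,\dots$
>
> 1. Draw an independent copy $\mathcal S_t$ of $\mathcal S$. If it is empty, set $g_t=\gamma_t=0$ and $x_{t+1}=x_t$, and skip the other steps.
> 2. Find $s_t\in\arg\min_{a\in\mathcal S_t}\langle\nabla f(x_t),a\rangle$ and put $g_t=\langle\nabla f(x_t),x_t-s_t\rangle_+$.
> 3. Choose $\gamma_t\in[0,1]$ by exact line search (Variant 1) or as $\min\{1,g_t/C\}$ (Variant 2).
> 4. Set $x_{t+1}=x_t+\gamma_t(s_t-x_t)$.

**Estimators and price.** An *estimator* of $y\in\mathcal M$ is a random triple $(\mathcal S,W,s)$ with finitely many values, in which $\mathcal S$ follows the sampling scheme and

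$$W\ge0,\qquad s\in\mathcal S\ \text{ whenever }W>0,\qquad \mathbb E W=1,\qquad \mathbb E[Ws]=y.$$

The *price* $\Lambda(y)\ge1$ is the infimum of $\mathbb EW^2$ over all estimators of $y$. The algorithm never computes an estimator.

If every atom is sampled with probability at least $\eta$, then $\Lambda(y)\le1/\eta$. To see this, draw an atom $s$ with mean $y$ independently of $\mathcal S$, and take $W=\mathbf 1_{s\in\mathcal S}/\mathbb P(s\in\mathcal S\mid s)$.

### 2.1 Analysis

**Theorem 2.1.** *For both variants, every $y\in\mathcal M$ and every $T\ge0$,*

$$\mathbb Ef(x_T)\le f(y)+\frac{2\bar C}{T/\Lambda(y)+2}.$$

*Suppose also that $f$ is $\mu$-strongly convex, and that the Euclidean ball of radius $\omega$ around $x^*$ in the affine hull of $\mathcal M$ consists of points of $\mathcal M$ with price at most $\Lambda$. Then $\mathbb Eh(x_T)\le(1-\mu\omega^2/(\bar C\Lambda))^T\,h(x_0)$.*

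**Proof.** See Appendix A.

For $y=x^*$, the first bound is that of Kerdreux et al. with $1/\eta$ replaced by $\Lambda(x^*)$. The second is the interior rate of Guélat and Marcotte (1986), slowed by the factor $\Lambda$.

The price also gives lower bounds. Write

$$H_T=\sum_{t=1}^T\frac1t,\qquad \bar h_T=\frac1T\sum_{t=0}^{T-1}\mathbb Eh(x_t),\qquad \Phi(\tau)=\inf_{y\in\mathcal M}\Big\{h(y)+\frac{C\Lambda(y)}{\tau}\Big\}.$$

**Theorem 2.2.**

*(i) Suppose that with probability at least $1/2$, the set $\operatorname{conv}(\mathcal S_1\cup\dots\cup\mathcal S_m)$ contains a point with $f\le v$. Then some $y\in\mathcal M$ has $f(y)\le v$ and $\Lambda(y)\le2m$.*

*(ii) Run Variant 2 from a point with $\ell=\langle\nabla f(x^*),x_0-x^*\rangle>0$. For every $T\ge1$ such that $\mathbb Eh(x_T)\le\min\{\ell/2,\ell^2/C\}$,*

$$\frac1{12}\,\Phi(TH_T)\ \le\ \bar h_T\ \le\ \frac{2\bar C}{C}\,\Phi(T/H_T).$$

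**Proof.** See Appendix A.

Part (i) covers every method that builds its output from sampled atoms, including methods with away steps or full correction. By Theorem 2.1, RFW matches what such a method achieves with $m$ samples, up to an error $\varepsilon$, within $4\bar Cm/\varepsilon$ iterations. Part (ii) says that the price determines the averaged convergence curve up to a logarithmic change of time.

## 3 Coordinate subsampling

From now on every atom has at most $k$ nonzero entries, with $k\ge2$. Fix $q\in(0,1)$, let $R\subseteq[d]$ contain each coordinate independently with probability $q$, and take

$$\mathcal S=\{a\in\mathcal A:\operatorname{supp}a\subseteq R\}.$$

We denote the resulting price by $\Lambda_q$.

**Per iteration cost.** The LMO needs the gradient only on $R$, which has $qd$ elements on average. The step of Variant 2 needs one more directional derivative, $\langle\nabla f(x_t),x_t\rangle$.

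**Spread.** A finitely supported nonnegative measure $\beta$ on $\mathcal A$ is *$r$-spread* if

$$\beta\{a:I\subseteq\operatorname{supp}a\}\le r^{|I|}\qquad\text{for all }I\subseteq[d].$$

The case $I=\emptyset$ says that $\beta$ has mass at most one. Let $\mathcal K_r$ be the convex set of means of $r$-spread probability measures. More generally, put

$$\Xi_r(y)=\inf\sum_a\frac{\alpha_a^2}{\beta_a},$$

where $\alpha$ ranges over finitely supported probability measures on $\mathcal A$ with mean $y$, and $\beta$ over $r$-spread measures. Thus $\Xi_r=1$ on $\mathcal K_r$.

### 3.1 Analysis

**Theorem 3.1.** *Let $\delta\in(0,1/2]$ and $q\ge96\,r\log_2(k/\delta)$. For every $y\in\mathcal M$,*

$$\Xi_q(y)\ \le\ \Lambda_q(y)\ \le\ \frac{\Xi_r(y)}{1-\delta}.$$

*In particular, if $q\ge96\,r\log_2(2k)$, both variants of RFW satisfy*

$$\mathbb Ef(x_T)\le\inf_{\mathcal K_r}f+\frac{4\bar C}{T+4}.\tag{2}$$

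**Proof.** See Appendix B.

**Proof sketch.** Any atom selected from $\mathcal S$ has a $q$-spread law, which gives the lower bound. For the upper bound, we show that every $r$-spread measure, scaled by $1-\delta$, is the law of a selection. By Hall's theorem, it is enough that $\mathcal S$ meets each family of atoms with probability proportional to its mass. The Park–Pham theorem handles families of large mass, and taking disjoint copies reduces the general case to that one.

**The logarithm is necessary.** Split the coordinates into $k$ parts of size $1/r$, and let the atoms be the 0/1 vectors with one nonzero entry in each part. Their barycenter $y$ lies in $\mathcal K_r$. For $q=\frac r4\ln k\le\frac12$,

$$\mathbb P(\mathcal S\ne\emptyset)=\big(1-(1-q)^{1/r}\big)^k\le e^{-\sqrt k}.$$

The Cauchy–Schwarz inequality then gives $\Lambda_q(y)\ge e^{\sqrt k}$.

**Down-closed atomic sets.** Call $\mathcal A$ *down-closed* if $a_{[I]}\in\mathcal A$ for all $a\in\mathcal A$ and $I\subseteq[d]$. Matchings, independent sets and the discs defining a latent group lasso ball are examples. In this case $\mathcal S$ always contains $0$, so we can define the Minkowski average

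$$\mathcal M_q=\sum_{\mathcal B}\mathbb P(\mathcal S=\mathcal B)\operatorname{conv}(\mathcal B).$$

Its points are the means of random atoms $s\in\mathcal S$, and they all have price one.

**Theorem 3.2.** *Let $\mathcal A$ be down-closed and $D=\max_{a\in\mathcal A}\|a\|_2>0$. For every $r\in(0,1]$,*

$$\frac{q}{q+r(1-q)}\,\mathcal K_r\ \subseteq\ \mathcal M_q\ \subseteq\ \mathcal K_q.\tag{3}$$

*Every $y\in\mathcal M$ at $\ell_1$ distance $\Delta$ from $\mathcal M_q$ satisfies*

$$\Lambda_q(y)\ge\tfrac12\exp\big(\Delta^2/(4D^2)\big).\tag{4}$$

*Consequently, with $v_q=\min_{\mathcal M_q}f$ and $\|\nabla f\|_\infty\le G$ on $\mathcal M$:*

- *RFW satisfies $\mathbb Ef(x_T)\le v_q+2\bar C/(T+2)$.*
- *If the convex hull of $m$ samples contains a point with $f\le v_q-\varepsilon$ with probability at least $1/2$, where $\varepsilon>0$, then $m\ge\frac14\exp\big(\varepsilon^2/(4G^2D^2)\big)$.*

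**Proof.** See Appendix B.

For 0/1 atoms, the normalization $G=1/k$ makes $f$ vary by at most 2, and the last bound gives $m\ge\frac14e^{\varepsilon^2k/4}$. The value $v_q+\varepsilon$ therefore takes $O(\bar C/\varepsilon)$ iterations, while $v_q-\varepsilon$ takes exponentially many. For an arbitrary atomic set, (4) still holds with $\mathcal M_q$ computed from the down-closure, since adding atoms can only lower the price.

**Comparison with known rates.** Suppose $x^*\in\mathcal K_r$ and $q=96\,r\log_2(2k)<1$. Up to constants, the bounds for accuracy $\varepsilon$ are as follows.

| | Iterations | Gradient coordinates |
|---|---|---|
| FW | $C/\varepsilon$ | $d\,C/\varepsilon$ |
| RFW, Kerdreux et al. | $q^{-k}\,\bar C/\varepsilon$ | $q^{1-k}d\,\bar C/\varepsilon$ |
| RFW, Theorem 3.1 | $\bar C/\varepsilon$ | $qd\,\bar C/\varepsilon$ |

**Choice of the sampling rate.** One need not know $r$. At each iteration, draw $q$ from $\{1,\frac12,\dots,2^{-L}\}$ with probability $\pi_q\propto1/q$. An estimator that vanishes unless a given rate $q$ is drawn shows that this scheme has price at most $\Lambda_q/\pi_q$. Its mean sampling rate is $(L+1)q\pi_q$. The bound on gradient coordinates is therefore within a factor $L+1$ of the bound for the best of these rates.

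## 4 Applications

### 4.1 Latent group lasso

Theorem 3.2 applies to any system of groups of size at most $k$, however much they overlap. For example, take all such groups, so that $\mathcal A$ consists of the $k$-sparse vectors in the Euclidean unit ball. Let $y$ have $n\ge k$ nonzero entries, each equal to $\sqrt k/n$.

A uniformly random $k$-subset of the support shows that $y\in\mathcal K_{k/n}$. By (3), a point $\rho y$ with $\rho\in[1-\varepsilon,1]$ has price one once $q\ge k/(\varepsilon n)$. If instead $q\le k/(4n)$, every point of $\mathcal M_q$ has $\ell_1$ mass at most $\sqrt{qn}\le\sqrt k/2$ on the support of $y$. Then (4) gives $\Lambda_q(y)\ge\frac12e^{k/16}$.

### 4.2 Matroid polytopes

For matroids, the threshold can be read off the entries of the solution.

**Corollary 4.1.** *Let $\mathcal A$ be the set of indicator vectors of the bases of a rank-$k$ matroid, and let $r=q/(96\log_2(2k))$. For every $y\in\mathcal M$,*

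$$\exp\Big(\frac16\sum_{i:\,y_i\ge2q}y_i\Big)\ \le\ \Lambda_q(y)\ \le\ 2\exp\Big(\frac1r\sum_{i:\,y_i>r}y_i^2\Big).$$

**Proof.** See Appendix C.

Suppose no entry of $x^*$ exceeds $b$ times the average $k/d$. Then $96\,bk\log_2(2k)$ gradient coordinates per iteration give a price of at most 2, whatever the dimension $d$. Conversely, if every $\varepsilon$-solution has a constant fraction of its mass on entries of size at least $2q$, then $e^{\Omega(k)}$ samples are needed.

### 4.3 The Birkhoff polytope

Here the atoms are the $n\times n$ permutation matrices, so $d=n^2$ and $k=n$.

**Corollary 4.2.** *There is an absolute constant $K$ with the following property. If $b\ge1$ and $y$ is doubly stochastic with entries in $[\frac1{bn},\frac bn]$, then $y\in\mathcal K_{Kb^5/n}$. Hence $\Lambda_q(y)\le2$ whenever $q\ge96Kb^5\log_2(2n)/n$.*

**Proof.** See Appendix C.

If the solution has this form and $b$ is fixed, each iteration solves an assignment problem on $O(n\log n)$ edges, and the FW bound holds up to a constant. The earlier slowdown at this rate is $q^{-n}=e^{(1-o(1))n\ln n}$. The order $n\log n$ is optimal, because for $q\le(\ln n)/(2n)$ the sampled graph has an isolated vertex with probability tending to one.

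For strongly convex $f$, the linear rate of Theorem 2.1 holds with $\omega=1/(2bn)$ and $\Lambda=2$, by the corollary with $2b$ in place of $b$. If we only know that $x^*_{ij}\le b/n$, we can compare with $y=(1-1/b)x^*+u/b$, where $u$ is the uniform matrix. This adds an error of at most $h(u)/b$.

## 5 Conclusion and future work

The cost of subsampling depends on how well one reweighted sample can represent a good point. For sparse atoms, this cost has a threshold given by spread measures. Above the threshold, RFW keeps the FW guarantee with a fraction of the gradient, even though each atom is sampled with exponentially small probability.

We have not optimized the constants or run experiments. It remains open whether away steps can keep their linear rate at constant price for solutions on the boundary. Another question is whether sampling rates adapted to the iterate can handle solutions with many large entries.

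## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- Bell, T. (2023). The Park–Pham theorem with optimal convergence rate. arXiv:2210.03691.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Canon, M., Cullum, C. (1968). A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm. *SIAM J. Control*.
- Chekuri, C., Vondrák, J., Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*.
- Fang, X., Wang, T. (2026). A note on a result of Chen Li: the thinning problem via the kernel method. arXiv:2609.18458.
- Frankston, K., Kahn, J., Narayanan, B., Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.*
- Guélat, J., Marcotte, P. (1986). Some comments on Wolfe's "away step". *Math. Program.*
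- Jaggi, M. (2013). Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*.
- Karger, D. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.*
- Kelly, T., Müyesser, A., Pokrovskiy, A. (2024). Optimal spread for spanning subgraphs of Dirac hypergraphs. *J. Combin. Theory B*.
- Kerdreux, T., Pedregosa, F., d'Aspremont, A. (2018). Frank-Wolfe with subsampling oracle. arXiv:1803.07348.
- Lacoste-Julien, S., Jaggi, M., Schmidt, M., Pletscher, P. (2013). Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*.
- Li, C. (2026). On $p$-spread measures. arXiv:2609.08967.
- Lu, H., Mazumder, R. (2020). Randomized gradient boosting machine. *SIAM J. Optim.*
- Neely, M. (2019). Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. Netw.*
- Park, J., Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*
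- Poirion, P.-L., Pokutta, S., Takeda, A. (2026). Random-subspace Frank-Wolfe over strongly convex sets. arXiv:2605.24819.
- Talagrand, M. (2010). Are many small sets explicitly small? *STOC*.
- Veprikov, A., Bogdanov, A., Minashkin, V., Beznosikov, A. (2024). New aspects of black box conditional gradient: variance reduction and one point feedback. *Chaos, Solitons & Fractals*.

## Appendix A. Proofs for general sampling schemes

### A.1 Lemma

**Lemma 1.** *Let $\mathbb E_t$ denote expectation given the past up to $x_t$. For both variants, $f(x_t)$ is nonincreasing, and for every $y\in\mathcal M$,*

$$f(x_t)-\mathbb E_tf(x_{t+1})\ge\frac{\langle\nabla f(x_t),x_t-y\rangle_+^2}{2\bar C\Lambda(y)}.$$

**Proof.** By (1), both variants decrease $f$ by at least $\max_{\gamma\in[0,1]}(\gamma g_t-\gamma^2C/2)\ge0$. Taking $\gamma=1$ in (1) shows that $g_t\le h(x_t)+C/2\le\bar C$. So $\gamma=g_t/\bar C$ is admissible, and the decrease is at least $g_t^2/(2\bar C)$.

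Fix $x_t$, and let $g(\mathcal S)$ be the value of $g_t$ when the sample is $\mathcal S$. For any estimator of $y$,

$$\langle\nabla f(x_t),x_t-y\rangle=\mathbb E\big[W\langle\nabla f(x_t),x_t-s\rangle\big]\le\mathbb E[Wg(\mathcal S)]\le\sqrt{\mathbb EW^2\cdot\mathbb E_tg_t^2}.$$

Taking the infimum over estimators proves the claim. ∎

### A.2 Main proofs

**Proof of Theorem 2.1.** The sequence $u_t=\mathbb Ef(x_t)-f(y)$ is nonincreasing, so we may assume $u_T>0$. Lemma 1, convexity of $f$ and Jensen's inequality give $u_{t+1}\le u_t-u_t^2/(2\bar C\Lambda(y))$ for $t<T$. Hence

$$\frac1{u_{t+1}}\ge\frac1{u_t}+\frac1{2\bar C\Lambda(y)}.$$

Summing and using $u_0\le\bar C$ gives the first bound.

For the second, suppose $x_t\neq x^*$ and let $p$ be the projection of $\nabla f(x_t)$ onto the direction space of $\mathcal M$. Strong convexity gives $\|p\|_2^2\ge2\mu h(x_t)$. The point $y=x^*-\omega p/\|p\|_2$ satisfies $\langle\nabla f(x_t),x_t-y\rangle\ge\omega\|p\|_2$. By Lemma 1,

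$$\mathbb E_th(x_{t+1})\le\big(1-\mu\omega^2/(\bar C\Lambda)\big)h(x_t).\qquad∎$$

**Proof of Theorem 2.2(i).** Let $E$ be the event in the statement. For each of the finitely many values of $(\mathcal S_1,\dots,\mathcal S_m)$ in $E$, fix a point $z$ of the convex hull with $f(z)\le v$. Draw an index $J$ and an atom $s\in\mathcal S_J$ so that $s$ has conditional mean $z$. Draw $I$ uniformly from $[m]$, independently of everything else, and put

$$W=\frac{m\,\mathbf 1_E\mathbf 1_{I=J}}{\mathbb P(E)}.$$

Then $(\mathcal S_I,W,s)$ is an estimator of $y=\mathbb E[z\mid E]$, with $\mathbb EW^2=m/\mathbb P(E)\le2m$. By convexity, $f(y)\le v$. ∎

**Proof of Theorem 2.2(ii).** Theorem 2.1 gives $\mathbb Eh(x_t)\le h(y)+2\bar C\Lambda(y)/(t+2)$. Averaging over $t<T$ proves the upper bound.

For the lower bound, write

$$x_T=\Pi x_0+\sum_{t<T}w_ts_t,\qquad \Pi=\prod_{t<T}(1-\gamma_t),\qquad w_t=\gamma_t\prod_{t<j<T}(1-\gamma_j).$$

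Since $\langle\nabla f(x^*),a-x^*\rangle\ge0$ for every atom, convexity gives $h(x_T)\ge\Pi\ell$. Thus $\pi=\mathbb E\Pi$ satisfies $\pi\le\mathbb Eh(x_T)/\ell\le1/2$. Define

$$y=\frac1{1-\pi}\sum_{t<T}\mathbb E[w_ts_t]\in\mathcal M.$$

*The error of $y$.* Put $\kappa=\langle\nabla f(y),x_0-y\rangle$. As $\mathbb Ex_T=y+\pi(x_0-y)$, convexity gives $\mathbb Eh(x_T)\ge h(y)+\pi\kappa$. Applying (1) at $y$ with step $2\pi$ towards $x_0$ gives $0\le h(y)+2\pi\kappa+2\pi^2C$. Combining the two and using the assumption on $T$,

$$h(y)\le2\,\mathbb Eh(x_T)+2\pi^2C\le4\,\mathbb Eh(x_T)\le4\bar h_T.$$

*The price of $y$.* Draw $\tau\in\{0,\dots,T-1\}$ independently of the run, with $\mathbb P(\tau=t)=1/((t+1)H_T)$. Put $W=H_T(\tau+1)w_\tau/(1-\pi)$. Then $(\mathcal S_\tau,W,s_\tau)$ is an estimator of $y$.

In Variant 2 we have $g_t\ge C\gamma_t$, so $h(x_t)-h(x_{t+1})\ge C\gamma_t^2/2\ge Cw_t^2/2$. Summation by parts gives

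$$\mathbb EW^2\le4H_T\sum_{t<T}(t+1)\,\mathbb Ew_t^2\le\frac{8H_T}{C}\sum_{t<T}(t+1)\,\mathbb E[h(x_t)-h(x_{t+1})]\le\frac{8H_TT\bar h_T}{C}.$$

Therefore $\Phi(TH_T)\le4\bar h_T+8\bar h_T$. ∎

## Appendix B. Proofs for coordinate subsampling

We regard every estimator as defined jointly with $R$, by drawing $R$ from its conditional law given $\mathcal S$. We use three known results.

**Hall's theorem, weighted form.** Let $\beta$ and $P$ be nonnegative measures on the two sides of a finite bipartite graph. Suppose $\beta(F)\le P(\text{neighbors of }F)$ for every subset $F$ of the first side. Then some nonnegative measure on the edges has first marginal $\beta$ and second marginal at most $P$.

**The Park–Pham theorem** (Bell, 2023, Theorem 3). Let $\mathcal H$ be a family of subsets of a finite set, each of size at most $k$. Suppose $\sum_{U\in\mathcal G}r^{|U|}>1/2$ for every family $\mathcal G$ such that each member of $\mathcal H$ contains a member of $\mathcal G$. If $\epsilon\in(0,1)$ and $q\ge48\,r\log_2(k/\epsilon)$, then a random subset that keeps each element independently with probability $q$ contains a member of $\mathcal H$ with probability at least $1-\epsilon$.

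**Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $Z$ is a convex function of independent $[0,1]$-valued variables, and is $D$-Lipschitz for the Euclidean norm, then $\mathbb P(Z>\mathbb EZ+tD)\le e^{-t^2/2}$ for $t>0$.

### B.1 Lemmas

**Lemma 2.** *Let $\beta$ be $r$-spread, $\delta\in(0,1/2]$ and $q\ge96\,r\log_2(k/\delta)$. One can define, jointly with $R$, an event $E$ and an atom $s$ such that $s\in\mathcal S$ on $E$ and $\mathbb P(E,\ s=a)=(1-\delta)\beta_a$ for all $a$.*

**Proof.** Join an atom of the support of $\beta$ to a value of $R$ when its support lies in $R$. By Hall's theorem, it suffices to show that every nonempty set $F$ of these atoms satisfies

$$p:=\mathbb P(\mathcal S\cap F\ne\emptyset)\ge(1-\delta)\theta,\qquad\text{where }\theta=\beta(F)\in(0,1].$$

This is clear if $0\in F$, so assume otherwise. Let $m=\lceil1/\theta\rceil\le2/\theta$. On $m$ disjoint copies of $[d]$, let $\mathcal H$ consist of the copies of the supports of the atoms in $F$. Weighted by $\beta$, this family has total mass $m\theta\ge1$.

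A nonempty set $U$ can lie inside members of only one copy, and those members have total mass at most $r^{|U|}$. So every family $\mathcal G$ as in the Park–Pham theorem has $\sum_{U\in\mathcal G}r^{|U|}\ge1$. This also holds when $\emptyset\in\mathcal G$.

Apply that theorem with $\epsilon=\delta^2$. The copies are sampled independently, so $(1-p)^m\le\delta^2$. By concavity of $\theta\mapsto1-\delta^\theta$,

$$p\ge1-\delta^{2/m}\ge1-\delta^{\theta}\ge(1-\delta)\theta.\qquad∎$$

**Lemma 3** (after Li, 2026, and Fang and Wang, 2026). *Let $J\subseteq[d]$ be a random set with $\mathbb P(I\subseteq J)\le r^{|I|}$ for all $I$. Form $J'$ by keeping each element of $J$ independently with probability $\rho=q/(q+r(1-q))$. Then $\mathbb P(J'\in\mathcal U)\le\mathbb P(R\in\mathcal U)$ for every increasing family $\mathcal U$.*

**Proof.** Write the indicator of $\mathcal U$ as a multilinear polynomial $\phi(\xi)=\sum_Ic_I\prod_{i\in I}(\xi_i-q)$. By orthogonality,

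$$\mathbb P(R\in\mathcal U)=\mathbb E\,\phi(\mathbf 1_R)^2=\sum_Ic_I^2\,(q(1-q))^{|I|}.$$

Define $\zeta_i=1$ on $J'$, $\zeta_i=q-q/r$ on $J\setminus J'$, and $\zeta_i=q$ outside $J$. Given $J$, the variables $\zeta_i-q$ for $i\in J$ are independent and centered, with variance $q(1-q)/r$. Hence

$$\mathbb E\,\phi(\zeta)^2=\sum_Ic_I^2\Big(\frac{q(1-q)}{r}\Big)^{|I|}\mathbb P(I\subseteq J)\le\mathbb P(R\in\mathcal U).$$

If $J'\in\mathcal U$, setting the variables of $J'$ to 1 leaves a multilinear polynomial equal to 1 at every Boolean point. That polynomial is identically 1, so $\phi(\zeta)=1$. Therefore $\mathbb P(J'\in\mathcal U)\le\mathbb E\,\phi(\zeta)^2$. ∎

### B.2 Main proofs

**Proof of Theorem 3.1.** *Lower bound.* Given an estimator of $y$, put $\alpha_a=\mathbb E[W\mathbf 1_{s=a}]$ and $\beta_a=\mathbb P(W>0,\ s=a)$. Then $\alpha$ is a probability measure with mean $y$. The measure $\beta$ is $q$-spread, because $W>0$ and $I\subseteq\operatorname{supp}s$ imply $I\subseteq R$. By Cauchy–Schwarz, $\alpha_a^2\le\beta_a\,\mathbb E[W^2\mathbf 1_{s=a}]$. Summing over $a$ gives $\Xi_q(y)\le\mathbb EW^2$.

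*Upper bound.* Take $\alpha,\beta$ as in the definition of $\Xi_r(y)$, with $\sum_a\alpha_a^2/\beta_a$ finite. Let $E$ and $s$ come from Lemma 2, and put

$$W=\frac{\alpha_s}{(1-\delta)\beta_s}\ \text{ on }E,\qquad W=0\ \text{ otherwise}.$$

This is an estimator of $y$ with $\mathbb EW^2=(1-\delta)^{-1}\sum_a\alpha_a^2/\beta_a$. Finally, (2) follows from Theorem 2.1 with $\delta=1/2$. ∎

**Proof of Theorem 3.2.** *The inclusions.* A random atom $s\in\mathcal S$ has a $q$-spread law, so $\mathcal M_q\subseteq\mathcal K_q$.

Now let $y=\mathbb Ea$, where the random atom $a$ has an $r$-spread law. Apply Lemma 3 to $J=\operatorname{supp}a$ and put $s=a_{[J']}$. Then $s\in\mathcal A$ and $\mathbb Es=\rho y$. For a set $F$ of values of $s$, let $\mathcal U$ be the increasing family generated by their supports. Then

$$\mathbb P(s\in F)\le\mathbb P(J'\in\mathcal U)\le\mathbb P(R\in\mathcal U)=\mathbb P(\mathcal S\cap F\ne\emptyset).$$

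By Hall's theorem, $s$ and $R$ can be coupled so that $s\in\mathcal S$ always. Hence $\rho y\in\mathcal M_q$.

*The exponential bound.* By duality, there is a vector $u$ with $\|u\|_\infty\le1$ and $\langle u,y\rangle-\max_{z\in\mathcal M_q}\langle u,z\rangle=\Delta$. The function

$$\xi\mapsto\max_{a\in\mathcal A}\sum_iu_ia_i\xi_i$$

is convex and $D$-Lipschitz. Let $Z$ be its value at $\mathbf 1_R$. Since $\mathcal A$ is down-closed, $Z=\max_{a\in\mathcal S}\langle u,a\rangle$, and so $\mathbb EZ=\max_{z\in\mathcal M_q}\langle u,z\rangle$.

Put $V=(Z-\mathbb EZ)_+/D$. Convex concentration gives $\mathbb Ee^{V^2/4}\le1+\int_1^\infty t^{-2}\,dt=2$. Any estimator of $y$ satisfies $\langle u,y\rangle\le\mathbb E[WZ]$, and hence $\Delta/D\le\mathbb E[WV]$. Jensen's inequality for the probability measure $W\,d\mathbb P$, followed by Cauchy–Schwarz, gives

$$e^{\Delta^2/(8D^2)}\le\mathbb E\big[We^{V^2/8}\big]\le\sqrt{2\,\mathbb EW^2}.$$

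This proves (4).

*The consequences.* The first is Theorem 2.1 at a minimizer of $f$ over $\mathcal M_q$. For the second, Theorem 2.2(i) gives a point $y$ with $f(y)\le v_q-\varepsilon$ and $\Lambda_q(y)\le2m$. Its $\ell_1$ distance from $\mathcal M_q$ is at least $\varepsilon/G$, and (4) applies. ∎

## Appendix C. Proofs for the applications

**Proof of Corollary 4.1.** *Upper bound.* Chekuri et al. (2010) show that every point $y$ of a matroid base polytope is the mean of a random base $B$ with $\mathbb P(I\subseteq B)\le\prod_{i\in I}y_i$ for all $I$. Let $\alpha$ be the law of $B$, and put

$$\lambda_i=\max\{1,y_i/r\},\qquad \beta_B=\alpha_B\Big/\prod_{i\in B}\lambda_i.$$

Then $\beta\{B\supseteq I\}\le\prod_{i\in I}(y_i/\lambda_i)\le r^{|I|}$, so $\beta$ is $r$-spread. Therefore

$$\Xi_r(y)\le\mathbb E\prod_{i\in B}\lambda_i=\sum_I\mathbb P(I\subseteq B)\prod_{i\in I}(\lambda_i-1)\le\prod_i\big(1+y_i(\lambda_i-1)\big).$$

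The last product is at most $\exp(\sum_{i:\,y_i>r}y_i^2/r)$. Apply Theorem 3.1 with $\delta=1/2$.

*Lower bound.* Let $L=\{i:y_i\ge2q\}$, $\sigma=\sum_{i\in L}y_i$ and $N=|R\cap L|$. Every estimator of $y$ has $\mathbb E[WN]\ge\sigma$. By Jensen's inequality and Cauchy–Schwarz,

$$2^{\sigma}\le\big(\mathbb E[W2^{N/2}]\big)^2\le\mathbb EW^2\,(1+q)^{|L|}\le\mathbb EW^2\,e^{\sigma/2}.$$

The claim follows because $\ln2-\frac12>\frac16$. ∎

**Proof of Corollary 4.2.** Let $m=\lceil K_0b^5\rceil$ for a large absolute constant $K_0$, and let $r=2em/n$. We prove that $y\in\mathcal K_r$. If $n<m$, then $r\ge1$ and there is nothing to prove. Otherwise, write $n=m_1+\dots+m_L$ with $m\le m_l<2m$.

*First part: random blocks are spread.* Partition the rows uniformly at random into classes of sizes $m_1,\dots,m_L$, and do the same independently for the columns. Block $l$ is the product of the $l$-th row class and the $l$-th column class.

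Consider $j$ cells in distinct rows and columns. Given the row partition, they all lie in blocks with probability at most

$$\frac{(2m)^j}{n(n-1)\cdots(n-j+1)}\le\Big(\frac{2em}{n}\Big)^j.$$

So any random permutation matrix supported in the blocks is $r$-spread. By Birkhoff's theorem, $\mathbb Ez\in\mathcal K_r$ for every random doubly stochastic matrix $z$ supported in the blocks.

*Second part: approximate marginals.* Let $\mathcal B$ be the set of matrices with zero row and column sums and entries in $[-\frac1{2bn},\frac1{2bn}]$. Fix $y'\in y+\mathcal B$ and put $Y=ny'$. The entries of $Y$ lie in $[\frac1{2b},2b]$, and each row and column has average 1.

Within a block, write $Y_{i\cdot}$, $Y_{\cdot j}$ and $Y_{\cdot\cdot}$ for the row, column and overall averages. Call the block *good* if all its row and column averages are within $\epsilon=1/(12b)$ of 1. Define

$$Z_{ij}=\begin{cases}Y_{ij}-Y_{i\cdot}-Y_{\cdot j}+Y_{\cdot\cdot}+1&\text{in a good block,}\\ 1&\text{in a bad block.}\end{cases}$$

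In a good block, $|Z_{ij}-Y_{ij}|\le3\epsilon=\frac1{4b}$, so $Z_{ij}\ge0$. In every block, each row and column of $Z$ has average 1. The matrix $z$ equal to $Z/m_l$ on block $l$, and to zero elsewhere, is therefore doubly stochastic.

Condition on a given cell $(i,j)$ lying in block $l$. The other $m_l-1$ columns of the block form a uniform subset of $[n]\setminus\{j\}$, independent of the rows. For any fixed row, the sum of $Y$ over the columns of the block has conditional mean within $2b$ of $m_l$, and $2b\le\epsilon m_l/2$ once $K_0\ge48$. By Hoeffding's inequality for sampling without replacement, this sum differs from $m_l$ by more than $\epsilon m_l$ with probability at most $2\exp(-\epsilon^2m/(8b^2))$. The same holds for columns. The block is thus bad with conditional probability at most

$$8m\exp\Big(-\frac{m}{1152\,b^4}\Big)\le\frac1{8b^2},$$

where the last inequality holds for all $b\ge1$ if $K_0$ is large enough.

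The cell $(i,j)$ lies in block $l$ with probability $(m_l/n)^2$, so

$$n\,\mathbb Ez_{ij}=\sum_l\frac{m_l}{n}\,\mathbb E\big[Z_{ij}\mid(i,j)\text{ lies in block }l\big].$$

Each conditional expectation is within $\frac1{4b}+2b\cdot\frac1{8b^2}=\frac1{2b}$ of $Y_{ij}$. Since $y'$ and $\mathbb Ez$ are both doubly stochastic, it follows that $y'-\mathbb Ez\in\mathcal B$.

*Last part: exact marginals.* We have shown that $y+\mathcal B\subseteq\mathcal K_r+\mathcal B$. Taking support functions and cancelling that of $\mathcal B$ gives $\langle u,y\rangle\le\max_{z\in\mathcal K_r}\langle u,z\rangle$ for every $u$. There are finitely many atoms, so $\mathcal K_r$ is compact and convex, and hence $y\in\mathcal K_r$. The bound on the price follows from Theorem 3.1. ∎
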